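# The Minimax Rate for the Global Parameter under Sparse Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask linear regression under sparse heterogeneity, the coefficients of each task differ from a global parameter in at most $s$ coordinates. The standard median-based estimator of the global parameter has a bias that does not shrink as more tasks of the same size are added. We show that this bias can be removed, and determine exactly how fast. Consider $M$ tasks of size $n$ in dimension $d$, and exclude a bounded number of coordinates from the loss, as non-identifiability requires. For fixed $s$, the minimax squared error is then of order $\frac{\sigma^2}{n}\big(\frac dM+M^{-1/(2s+1)}\big)$. If the analyst may report $L\le s$ candidates, $2s+1$ is replaced by $s+1+\lfloor s/L\rfloor$. We also find the rate for all longer lists. The upper and lower bounds match with no logarithmic gap. As an application, we determine how many small tasks are needed to help a data-rich one.

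## 1 Introduction

Many datasets consist of a large and growing number of small sources, such as clinics, stores or schools. Most covariates act in the same way everywhere, but each source has a few peculiarities. Sparse heterogeneity models this by requiring the coefficient vector $\beta^{(m)}$ of task $m$ to differ from a global parameter $\beta^\star$ in at most $s$ coordinates.

Huang et al. (2023) proposed MOLAR for this model. It takes a covariate-wise median of the task-wise least squares estimates and shrinks each task towards it. For $M$ tasks of size $n$, MOLAR estimates each $\beta^{(m)}$ at the rate $\frac{\sigma^2}{n}(s+d/M)$, which is optimal up to logarithms. They also bound the squared error of the median for $\beta^\star$ by $\frac{\sigma^2}{n}(s^2/d+d/M)$, up to logarithms, when the heterogeneity is spread evenly over the covariates. The first term does not depend on $M$, and it reflects a real bias of the median.

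This suggests a question in the spirit of Neyman and Scott (1948). **Can the global parameter be learned from more and more tasks of a fixed size, and at what rate?**

Viewed one covariate at a time, the problem is mean-shift contamination, where the error decays only like $1/\log M$. That view ignores the fact that a single task cannot deviate in $s+1$ places at once. We show that this constraint makes the rate polynomial.

### 1.1 Contributions

- We find the minimax rate for $\beta^\star$, up to constants, for fixed $s$ and all $d$ and $M$. We do so for point estimates and for lists of every fixed size $L$ (Theorems 1 and 2). The exponent improves in steps as $L$ grows, and stops improving at $L=s+1$.
- The upper bound rests on a separation inequality for Gaussian mixtures supported on translated unions of coordinate subspaces (Proposition 1). It holds in every dimension and for unbounded task-specific effects. The lower bound constructs mixtures that match exactly as many moments as the sparsity constraint permits.
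- We apply the results to a target task with $n_0\gg n$ observations (Corollary 1). In high dimensions and up to logarithms, it needs $(n_0/n)^{s+2}$ small tasks before it performs as if $\beta^\star$ were known.

### 1.2 Related Works

**Sparse Heterogeneity.** The model was developed by Bastani (2021), Xu and Bastani (2021) and Huang et al. (2023), with a focus on task-wise parameters. Li and Li (2026) obtain minimax rates for the error summed over tasks. They also estimate a shared vector when most tasks agree with it in every coordinate. Tian et al. (2026) treat contamination of entire tasks. In our setting every task may deviate. To our knowledge, no earlier estimator of $\beta^\star$ has an error that decays polynomially in $M$ at fixed $n$.

**Mean-Shift Contamination.** Kotekal and Gao (2024), building on Cai and Jin (2010), found the sharp rate in one dimension. It is logarithmic when a constant fraction of the observations is shifted. Diakonikolas et al. (2025) treat multivariate outliers. Our screening step and Lemma 4 adapt the Fourier methods of this literature.

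**Mixtures, Products and Lists.** Moment matching gives the rates for mixtures with boundedly many components (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our mixtures can have arbitrarily many. Sun et al. (2021) identify causal effects from the observation that, among $s+1$ instruments of which at most $s$ are invalid, one is valid. We use a product identity of the same kind. Reporting a list and resolving it with trusted data follows Charikar et al. (2017). Our fitting criterion is a minimum-distance method in the style of Yatracos (1985).

### 1.3 Notation

Let $[d]=\{1,\dots,d\}$ and $\mathbb B_s(b)=\{\theta:\|\theta-b\|_0\le s\}$. We write $\|x\|_{-r}$ for the Euclidean norm of $x$ after deleting its $r$ largest entries in absolute value. Thus
$$\|x+y\|_{-(r+r')}\le\|x\|_{-r}+\|y\|_{-r'}.\tag{1}$$
The standard Gaussian law and its density are both denoted by $\gamma$, and its one-dimensional c.d.f. by $\Phi$. Let $\mathcal H$ be the class of intersections of at most $2s+1$ halfspaces, and let $\|P-Q\|_{\mathcal H}=\sup_{H\in\mathcal H}|P(H)-Q(H)|$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the quantities $s,L,r,\alpha,\kappa$ introduced below.

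## 2 Estimating the Global Parameter

For $m\in[M]$ we observe $Y^{(m)}=\mathbf X^{(m)}\beta^{(m)}+\varepsilon^{(m)}$. We assume $M\ge3$, and that $s\ge1$ and $\sigma$ are known.

**Condition 1 (Sparse heterogeneity).** $\beta^{(m)}\in\mathbb B_s(\beta^\star)$ for all $m$. The deviations are otherwise arbitrary.

**Condition 2 (Noise and designs).** The $\varepsilon^{(m)}$ are independent with law $\mathcal N(0,\sigma^2I)$. The designs are fixed, with $\kappa^{-1}nI_d\preceq\mathbf X^{(m)\top}\mathbf X^{(m)}\preceq\kappa nI_d$.

Two values of $\beta^\star$ that satisfy Condition 1 for the same tasks can differ arbitrarily in $2s$ coordinates. We therefore use the trimmed loss $\|\cdot\|_{-r}^2$. Fix $\alpha\in(0,1)$. Let $\mathcal M_{L,r}$ be the infimum of all $\varrho$ for which some estimator outputs $\widehat\beta_1,\dots,\widehat\beta_L$ with
$$\mathbb P\Big(\min_{a\in[L]}\|\widehat\beta_a-\beta^\star\|_{-r}^2\le\varrho\Big)\ge1-\alpha$$
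for all parameters satisfying Condition 1. Point estimation is the case $L=1$. Define
$$D=s+1+\Big\lfloor\frac sL\Big\rfloor,\qquad k^*=\frac{(M\log M)^{1/(s+2)}}{\log M},\qquad k=\min\{d,k^*\},$$
$$\psi=\Big(\frac kM\Big)^{\frac1{s+1}}=\min\Big\{\Big(\frac dM\Big)^{\frac1{s+1}},\ (M\log M)^{-\frac1{s+2}}\Big\},\qquad R_L=\frac dM+M^{-1/D}+\psi .$$
For $L\le s$ we have $R_L\asymp d/M+M^{-1/D}$. For $L>s$ we have $R_L\asymp d/M+\psi$.

The task-wise least squares estimates are sufficient and Gaussian, with covariances between $\frac{\sigma^2}{\kappa n}I$ and $\frac{\kappa\sigma^2}{n}I$. Adding independent Gaussian noise converts a smaller covariance into a larger one. After rescaling, both upper and lower bounds therefore reduce to the model
$$Z_m\sim\mathcal N(\theta_m,I_d)\ \text{ independently},\qquad\theta_m\in\mathbb B_s(\beta),\tag{2}$$
at the price of a factor of order $\sigma^2/n$. We work in (2) from now on.

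### 2.1 Algorithm Overview

Suppose first that $\beta=z_0\mathbf 1$ for a scalar $z_0$. Choose $D$ coordinates and consider
$$z\mapsto\frac1M\sum_m\prod_{j=1}^D(z-\theta_{mj}).$$
In each product at least $D-s$ factors equal $z-z_0$. So this polynomial of degree $D$, whose coefficients can be estimated, has a root of multiplicity at least $D-s$ at the truth. Our $D$ is the smallest integer with $(L+1)(D-s)>D$, so there are at most $L$ such roots. The next result extends this argument to arbitrary vectors. Put
$$\tau_L=\binom{L+1}2\big((D-1)L+1\big)-1,\qquad\text{so that }\tau_1=2s.$$

**Proposition 1 (Separation of mixtures).** *Let $L\le s+1$ and $0<\rho\le1$. Suppose $b^0,\dots,b^L\in\mathbb R^d$ satisfy $\|b^a-b^{a'}\|_{-\tau_L}\ge\rho$ for all $a\ne a'$. If $G_a$ is a probability measure on $\mathbb B_s(b^a)$ for each $a$, then*
$$\max_a\|G_a*\gamma-G_0*\gamma\|_{\mathcal H}\ge c\rho^D.$$

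This leads to a subroutine. Take $M'$ observations from (2) in dimension $d'$, with empirical measure $\widehat P$.

> **LIST($L$).** Call $b$ *feasible* if some probability measure $G$ on $\mathbb B_s(b)$ has $\|\widehat P-G*\gamma\|_{\mathcal H}\le C_0\sqrt{d'/M'}$. Return a maximal set of feasible points whose pairwise $\|\cdot\|_{-\tau_L}$ distances are at least $\rho=C_1(d'/M')^{1/(2D)}$.

LIST has squared error $(d'/M')^{1/D}$, which is suboptimal in high dimensions. The full algorithm therefore reduces the dimension twice. Let $r_1=\tau_{s+1}+10s$ and $J'=\binom{s+1}2(4r_1+1)$. Let $r_0=r_1+J'$, which is $O(s^6)$, and let $M_0$ be a large constant.

> **Algorithm 1.** If $d>M$ or $M<M_0$, return the covariate-wise median. Otherwise split the tasks into three groups of size $M_1=\lfloor M/3\rfloor$.
>
> **Step 1 (Screening, first group).** Let $\zeta=M^{-2/5}$, and let $\Omega$ be the largest power of two with $\Omega^2\le\frac1{10}\log M$. For each $j\in[d]$, set
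> $$\widehat\phi_j(\omega)=e^{\omega^2/2}M_1^{-1}\sum_me^{\mathrm i\omega Z_{mj}},\qquad\widehat w_j=\max_{\omega\in\{1,\Omega\}}\big(1-|\widehat\phi_j(\omega)|\big).$$
> Start with $f$ equal to the median of coordinate $j$. For $\omega=1,2,4,\dots,\Omega$, update
> $$f\leftarrow f_j(\omega):=f+\omega^{-1}\operatorname{Arg}\big(\widehat\phi_j(\omega)e^{-\mathrm i\omega f}\big).$$
> Put $\widetilde\beta_j=f_j(1)$ if $\widehat w_j\le2\zeta$, and $\widetilde\beta_j=f_j(\Omega)$ otherwise. Let $S=[d]$ if $d\le k^*$, and $S=\{j:\widehat w_j>1/k^*\}$ otherwise.
>
> **Step 2 (Listing, second group).** Run LIST($s+1$) on the coordinates in $S$, and complete each output by $\widetilde\beta$ outside $S$. Repeating elements if needed, call the results $\ell^1,\dots,\ell^{s+1}$. If $L>s$, return them.
>
> **Step 3 (Pruning, third group).** Apply Lemma 1 (Appendix A) to the differences $\ell^a-\ell^{a'}$, $a<a'$, each repeated $4r_1+1$ times. Let $A\in\mathbb R^{J'\times d}$ have the resulting vectors as rows. Run LIST($L$) on the observations $AZ_m$. For each output $y$, return an $\ell^a$ minimizing $\|y-A\ell^a\|_{-2r_1}$.

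Step 1 uses the fact that a coordinate is hard to estimate only if its marginal is visibly non-Gaussian, and few coordinates can be. The frequency doubling is borrowed from phase estimation (Kitaev, 1995). Step 3 uses the fact that projections on disjointly supported vectors preserve sparse heterogeneity.

### 2.2 Analysis of Estimation Error

**Theorem 1 (Error bound for the global parameter).** *Under Conditions 1 and 2, for every $L\ge1$, $r\ge r_0$ and $d\ge1$, Algorithm 1 gives*
$$\mathcal M_{L,r}\lesssim\frac{\sigma^2}nR_L.$$

For a point estimate, the number of excluded coordinates can be reduced to $2s$ at a logarithmic cost.

**Proposition 2 (Excluding only $2s$ coordinates).** *If $d>2s$ and $M\ge C\log d$, then*
$$\mathcal M_{1,2s}\lesssim\frac{\sigma^2}n\bigg(\frac dM+\Big(\frac{\log d}M\Big)^{\frac1{2s+1}}\bigg).$$

The proofs are in Appendix B.

### 2.3 Lower Bound

**Theorem 2 (Minimax lower bound).** *Let $L\ge1$, $r\ge0$, $d>2r$ and $\alpha<1/(L+1)$. For all designs satisfying Condition 2,*
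$$\mathcal M_{L,r}\gtrsim\frac{\sigma^2}nR_L.$$

The proof is in Appendix C. Theorems 1 and 2 determine the minimax rate whenever $r\ge r_0$ and $d>2r$. For example, if $s=4$ and $d$ is fixed, lists of sizes $1,2,3,4,5$ have squared errors of order $M^{-1/9},M^{-1/7},M^{-1/6},M^{-1/6},M^{-1/5}$. Longer lists gain only a constant factor.

**Table 1.** Worst-case trimmed squared error for $\beta^\star$, in units of $\sigma^2/n$, for fixed $s$.

| Method | Error |
|---|---|
| Covariate-wise median (Huang et al., 2023) | $d/M+1$ |
| Any covariate-wise method (Remark 1) | at least $1/\log M$ |
| Minimax, one estimate | $d/M+M^{-1/(2s+1)}$ |
| Minimax, $L\le s$ | $d/M+M^{-1/(s+1+\lfloor s/L\rfloor)}$ |
| Minimax, $L>s$ | $d/M+\min\{(d/M)^{1/(s+1)},(M\log M)^{-1/(s+2)}\}$ |

**Remark 1 (Covariate-wise methods).** Let $d\ge8r+8$ and $K=8r+8$. If each task makes a large positive shift in one of the first $K$ coordinates, evenly across them, then all $K$ medians are inconsistent. More generally, suppose that each $\widehat\beta_j$ depends only on $(Z_{mj})_{m\in[M]}$. Use the construction of Appendix C.3 with $t=c/\sqrt{\log M}$ and $\beta$ uniform on $\{0,t\}^K$. Each of these $K$ estimates errs by at least $t/2$ with probability at least $0.49$. By Markov's inequality, more than $r$ of them do so with probability at least $2/5$.

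## 3 Transfer Learning for a Data-Rich Task

Add a target task with $\beta^{(0)}\in\mathbb B_s(\beta^\star)$ that satisfies Condition 2 with $n_0$ in place of $n$. Let $\mathcal M^{(0)}$ be the minimax $(1-\alpha)$-quantile of the untrimmed loss $\|\widehat\beta^{(0)}-\beta^{(0)}\|_2^2$, for a single estimate. The target can choose from a short list and correct a few coordinates at little cost. So it is the rate for long lists that matters here.

**Corollary 1 (Transfer to a data-rich task).** *Let $d\ge2$, $\alpha<1/2$ and $n_0/n\le k/\psi$. Then*
$$\mathcal M^{(0)}\asymp\sigma^2\Big(\frac{\log d}{n_0}+\frac d{Mn}+\frac\psi n\Big).$$
*The upper bound holds for every $n_0$.*

The proof is in Appendix D. If $d\ge k^*$, the corollary covers $n_0/n\le(M\log M)^{2/(s+2)}/\log M$. Up to logarithms, the target then attains the rate it would have with $\beta^\star$ known if and only if
$$M\gtrsim d\,n_0/n\qquad\text{and}\qquad M\gtrsim(n_0/n)^{s+2}.$$
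The lower bound of Huang et al. (2023) implies only the first requirement.

**Remark 2 (One dominant task).** Take $n_0\asymp nM^u$ with $\frac1{s+2}<u<\frac2{s+2}$, and $d\asymp k^*$. The minimax risk then exceeds $\sigma^2(s/n_0+d/(Mn))$ by a power of $M$. Huang et al. list such a dominant task as an example of their sample size constraint. However, that constraint includes $\max_m\sqrt{n_m}\sum_m\sqrt{n_m}\lesssim\sum_mn_m$, which fails for $0<u<1$. Thus their theorem does not apply to this example, and Corollary 1 shows that no estimator attains its rate there.

## 4 Conclusion

The global parameter can be learned from many small tasks at a polynomial rate, with an exponent set by the sparsity level and the list size. Our results concern fixed $s$: the constants depend on $s$, and the gain over the median can require a number of tasks exponential in $s$. We do not claim that LIST is computationally efficient. Efficient algorithms, bounds uniform in $s$, and the necessity of the logarithm in Proposition 2 remain open.

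## A Technical Lemmas

We use three known results.

**(F1) Tverberg's theorem** (Tverberg, 1966). Any $(D-1)(p+1)+1$ points in $\mathbb R^p$, not necessarily distinct, can be partitioned into $D$ parts whose convex hulls have a common point.

**(F2) Uniform convergence.** Let $\widehat P$ be the empirical measure of $M'$ independent vectors in $\mathbb R^{d'}$ with average law $P$. Then $\mathbb E\|\widehat P-P\|_{\mathcal H}\lesssim\sqrt{d'/M'}$. Indeed, $\mathcal H$ has VC dimension $O(d')$ (Blumer et al., 1989), and the proof of Vershynin (2018, Theorem 8.3.23) does not need identical distributions.

**(F3) Fano's inequality** (Gerchinovitz et al., 2020). Take finitely many laws $P_\beta,Q_\beta$ and events $E_\beta$. Let $\bar p$, $\bar q$ and $\overline{\mathrm{KL}}$ be the averages of $P_\beta(E_\beta)$, $Q_\beta(E_\beta)$ and $\mathrm{KL}(P_\beta\|Q_\beta)$. Then $\bar p\log(1/\bar q)\le\overline{\mathrm{KL}}+\log2$.

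The next lemma is the round-robin rule of fair division.

**Lemma 1 (Disjoint directions).** *For $x^1,\dots,x^J\in\mathbb R^d$ with $d\ge J$, there are disjointly supported unit vectors $v_1,\dots,v_J$ with $\langle v_l,x^l\rangle\ge J^{-1/2}\|x^l\|_{-(J-1)}$.*

*Proof.* Let $l=1,\dots,J$ take turns, each claiming the unclaimed coordinate where $|x^l|$ is largest. The $i$-th claim of $l$ is at least the $(iJ)$-th largest entry of $|x^l|$. So the squared entries claimed by $l$ sum to at least $\|x^l\|_{-(J-1)}^2/J$. Take $v_l$ supported on the coordinates claimed by $l$ and parallel to $x^l$ there. ∎

## B Results on Upper Bounds

### B.1 Proof of Proposition 1

Let $N=\binom{L+1}2$, $h=(D-1)L+1$ and $J=Nh=\tau_L+1$. The hypothesis forces $d\ge J$.

**Disjoint directions with equal projections.** Apply Lemma 1 to the differences $b^a-b^{a'}$, each repeated $h$ times, and shrink the resulting vectors. For each pair $p=(a,a')$ with $a<a'$, we obtain $v_{p,1},\dots,v_{p,h}$ of norm at most one with $\langle v_{p,l},b^a-b^{a'}\rangle=\rho/\sqrt J$. All $J$ supports are disjoint.

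For fixed $p$, the $h$ points $(\langle v_{p,l},b^e-b^0\rangle)_{e=1}^L$ lie in an affine hyperplane of $\mathbb R^L$. By (F1), there are convex combinations $u_{p,1},\dots,u_{p,D}$ of disjoint groups of the $v_{p,l}$ such that
$$\langle u_{p,i},b^e-b^0\rangle=x_{p,e}\quad\text{does not depend on }i,\qquad e=0,\dots,L.$$
Moreover, $x_{p,a}-x_{p,a'}=\rho/\sqrt J$.

Let the $g_p$ be independent and uniform on $[0,1]$. Set
$$u_i=N^{-1/2}\sum_pg_pu_{p,i},\qquad x_e=N^{-1/2}\sum_pg_px_{p,e}.$$
The $u_i$ are disjointly supported, have norm at most one, and satisfy $\langle u_i,b^e-b^0\rangle=x_e$. Given all weights except $g_{(a,a')}$, the difference $x_a-x_{a'}$ is uniform on an interval of length $\rho/\sqrt{NJ}$. By a union bound, we can fix weights for which $|x_a-x_{a'}|\ge\rho/(4N\sqrt{NJ})$ for all pairs.

**Bounded test functions.** Define
$$F(x)=\frac1{L+1}\sum_{e=0}^L\Phi(x-x_e),\qquad z_a=F(x_a)\in[0,1],\qquad h_i(\theta)=F(\langle u_i,\theta-b^0\rangle).$$
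The function $F$ is increasing, with slope at least $c$ within distance one of each $x_a$. Hence $\eta:=\frac13\min_{a\ne a'}|z_a-z_{a'}|\ge c\rho$.

Let $T_i=x_{e_i}+(1-\|u_i\|_2^2)^{1/2}U_i$, where the $e_i$ are uniform on $\{0,\dots,L\}$, the $U_i$ are standard normal, and all are independent. Projections of Gaussian noise on the $u_i$ are independent. So for every $I\subseteq[D]$ and every $G$,
$$\int\prod_{i\in I}h_i\,dG=\mathbb E_T\,(G*\gamma)\{z:\langle u_i,z-b^0\rangle\ge T_i\text{ for all }i\in I\}.$$
Write $\Delta$ for the maximum in the proposition. Since $D\le2s+1$, the integrals of $\prod_{i\in I}h_i$ under $G_a$ and $G_0$ differ by at most $\Delta$.

**Counting roots.** Let $Q_a(z)=\int\prod_{i=1}^D(z-h_i)\,dG_a$. This polynomial is monic of degree $D$, and $|Q_a(z)-Q_0(z)|\le3^D\Delta$ for $|z|\le2$. If $\theta\in\mathbb B_s(b^a)$, the support of $\theta-b^a$ meets at most $s$ of the supports of the $u_i$. So $h_i(\theta)=z_a$ for at least $D-s$ indices, and $(z-z_a)^{D-s}$ divides $Q_a$.

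Since $(L+1)(D-s)\ge D+1$, we can choose $\Pi(z)=\prod_a(z-z_a)^{m_a}$ of degree $D+1$ with every $m_a\le D-s$. The residues of $Q_0/\Pi$ sum to one, and $Q_a/\Pi$ is holomorphic on $|z-z_a|\le\eta$. Therefore
$$1=\sum_{a=0}^L\frac1{2\pi\mathrm i}\oint_{|z-z_a|=\eta}\frac{Q_0(z)-Q_a(z)}{\Pi(z)}\,dz\le(L+1)\,\eta\,\frac{3^D\Delta}{\eta^{D+1}}.$$
Thus $\Delta\ge c\rho^D$. ∎

### B.2 Lemma 2 and its Proof

**Lemma 2 (Error of LIST).** *Let $L\le s+1$ and $d'\le cM'$. For suitable $C_0,C_1$, LIST($L$) returns at most $L$ points. With probability at least $1-\alpha/3$, one of them satisfies $\|b-\beta\|_{-\tau_L}^2\lesssim(d'/M')^{1/D}$.*

*Proof.* Choose $C_0$ by (F2) and Markov's inequality, so that $\beta$ is feasible with probability at least $1-\alpha/3$. The witness $G$ is the empirical measure of the $\theta_m$. Choose $C_1$ so that the lower bound in Proposition 1 exceeds $2C_0\sqrt{d'/M'}$. The condition $d'\le cM'$ ensures $\rho\le1$. Then no $L+1$ feasible points are pairwise $\rho$-separated. By maximality, every feasible point is within $\rho$ of an output. ∎

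### B.3 Proof of Theorem 1

We may assume $d>r_0$, since otherwise the loss is zero. For the group of tasks in use, let $\epsilon_j$ be the fraction with $\theta_{mj}\ne\beta_j$, so that $\sum_j\epsilon_j\le s$. Call $j$ *good* if $\epsilon_j\le1/10$. At most $10s$ coordinates are not good.

**The case $d>M$ or $M<M_0$.** For good $j$, the error of the median lies between the order statistics of ranks $\lceil M/2\rceil\pm\epsilon_jM$ of $M$ standard normal variables. These have second moments $O(\epsilon_j^2+1/M)$. Summing over good $j$ and applying Markov's inequality bounds the loss by $C(1+d/M)$, which is $O(R_L)$ in this case.

From now on, $d\le M$ and $M\ge M_0$.

**Step 1.** Let $\phi_j(\omega)=\mathbb E\widehat\phi_j(\omega)=M_1^{-1}\sum_me^{\mathrm i\omega\theta_{mj}}$. Define $w_j$ from $\phi_j$ as $\widehat w_j$ was defined from $\widehat\phi_j$, so that $w_j\le2\epsilon_j$. With probability at least $1-\alpha/3$, the following all hold:

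1. $|\widehat\phi_j(\omega)-\phi_j(\omega)|\le\zeta$ for all $j$ and all frequencies used.
2. The median of every good coordinate is within $1$ of $\beta_j$.
3. $\sum_j|\widehat\phi_j(1)-\phi_j(1)|^2\lesssim d/M$.

For item 1, $e^{\Omega^2/2}\le M^{1/20}$, so Hoeffding's inequality bounds each failure probability by $4e^{-cM^{1/10}}$. Item 2 follows from Hoeffding's inequality and $1-\Phi(1)+1/10<1/2$. Item 3 follows from Markov's inequality. We work on this event, where $|\widehat w_j-w_j|\le\zeta$.

Fix a good $j$ and put $\lambda=\widehat\phi_j(\omega)e^{-\mathrm i\omega\beta_j}$. Then $|\lambda-1|\le2\epsilon_j+\zeta\le1/4$, so $|\operatorname{Arg}\lambda|\le1/2$. If the current value $f$ satisfies $\omega|f-\beta_j|\le1$, the update gives
$$f_j(\omega)-\beta_j=\omega^{-1}\operatorname{Arg}\lambda.$$
This has absolute value at most $1/(2\omega)$. By induction, the identity holds at all frequencies used.

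Let $V,V'$ be independent draws from the values $\omega(\theta_{mj}-\beta_j)$, with $m$ uniform. Each is zero with probability at least $1-\epsilon_j$. Hence
$$1-|\phi_j(\omega)|^2=\mathbb E[1-\cos(V-V')]\ge2(1-\epsilon_j)\,\mathbb E[1-\cos V].$$
By Cauchy–Schwarz, $(\mathbb E\sin V)^2\le\epsilon_j\mathbb E\sin^2V\le2\epsilon_j\mathbb E[1-\cos V]$. For $\omega\in\{1,\Omega\}$, these give $(\mathbb E\sin V)^2\le3\epsilon_jw_j$. Since $|\operatorname{Arg}\lambda|\le\frac43|\operatorname{Im}\lambda|$, we obtain
$$(f_j(\omega)-\beta_j)^2\lesssim\omega^{-2}\big(\epsilon_jw_j+|\widehat\phi_j(\omega)-\phi_j(\omega)|^2\big).\tag{3}$$

Suppose $d>k^*$, so that $\psi=1/(k^*\log M)$. For large $M$ we have $2\zeta\le\psi\le1/k^*$, because $1/(s+2)<2/5$. There are three kinds of coordinates.

- If $j\in S$, then $2\epsilon_j\ge w_j\ge1/(2k^*)$. Hence $|S|\le4sk^*$.
- If $j$ is good and $\widehat w_j\le2\zeta$, then (3) bounds its squared error by $C(\epsilon_j\zeta+|\widehat\phi_j(1)-\phi_j(1)|^2)$.
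- If $j$ is good and $2\zeta<\widehat w_j\le1/k^*$, then $\zeta<w_j\le2/k^*$ and $\zeta^2\le2\epsilon_jw_j$. Since $\Omega^2\asymp\log M$, (3) bounds its squared error by $C\epsilon_j\psi$.

Summing,
$$|S|\le4sk,\qquad\|(\widetilde\beta-\beta)_{S^c}\|_{-10s}^2\lesssim d/M+\psi.\tag{4}$$
When $d\le k^*$, (4) is immediate.

**Step 2.** The second group is independent of $S$, and $|S|\le4sM^{1/3}$. If $S$ is nonempty, Lemma 2 with list size $s+1$ gives squared error $O((k/M)^{1/(s+1)})=O(\psi)$ on $S$. Together with (4), some $\ell^*$ in the list satisfies
$$\|\ell^*-\beta\|_{-r_1}\le\rho_1,\qquad\rho_1^2\asymp d/M+\psi.$$
This proves the theorem for $L>s$.

**Step 3.** The rows of $A$ are disjointly supported unit vectors. So $AZ_m\sim\mathcal N(A\theta_m,I_{J'})$ with $A\theta_m\in\mathbb B_s(A\beta)$, and $\|Ax\|_{-r_1}\le\|x\|_{-r_1}$ for all $x$. The dimension $J'$ is a constant, and $\tau_L\le r_1$. By Lemma 2, some output $y$ satisfies $\|y-A\beta\|_{-r_1}\le\rho_2$, where $\rho_2^2\asymp M^{-1/D}$.

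By (1), $\|y-A\ell^*\|_{-2r_1}\le\rho_1+\rho_2$. The element $\ell$ selected by $y$ satisfies the same bound, so
$$\|A(\ell-\ell^*)\|_{-4r_1}\le2(\rho_1+\rho_2).$$
If $\ell\ne\ell^*$, at least one of the $4r_1+1$ rows assigned to this pair survives the trimming. Lemma 1 then gives $\|\ell-\ell^*\|_{-J'}\le2\sqrt{J'}(\rho_1+\rho_2)$. By (1), $\|\ell-\beta\|_{-r_0}^2\lesssim R_L$. The three steps fail with total probability at most $\alpha$. ∎

### B.4 Proof of Proposition 2

Theorem 1 gives $\widehat\beta$ with $\|\widehat\beta-\beta\|_{-r_0}\le\rho$ with probability at least $1-\alpha/2$, for a known $\rho^2\asymp R_1$. Let $\mathcal H'$ consist of the sets in $\mathcal H$ that depend on only $2s+1$ coordinates. Let $P$ be the average law of the $Z_m$. By (F2), the bounded differences inequality and a union bound over coordinate sets,
$$\|\widehat P-P\|_{\mathcal H'}\le\Delta:=C\sqrt{\log d/M}$$
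with probability at least $1-\alpha/2$.

Output any $b$ such that $\|b-\widehat\beta\|_{-r_0}\le\rho$ and $\|\widehat P-G*\gamma\|_{\mathcal H'}\le\Delta$ for some $G$ on $\mathbb B_s(b)$. On the two events above, $\beta$ is such a point.

Let $t$ be the $(2s+1)$-th largest entry of $|b-\beta|$. Apply Proposition 1 with $L=1$ to the marginals on the $2s+1$ largest entries. This gives $\min\{t,1\}^{2s+1}\lesssim\Delta$. Since $M\ge C\log d$, we conclude that $t^2\lesssim(\log d/M)^{1/(2s+1)}$. Finally,
$$\|b-\beta\|_{-2s}^2\le2r_0t^2+\|b-\beta\|_{-2r_0}^2\le2r_0t^2+4\rho^2.\qquad∎$$

## C Results on Lower Bounds

We draw the $\theta_m$ independently from a law on $\mathbb B_s(\beta)$. A guarantee that holds for every configuration of the $\theta_m$ also holds under such a prior.

### C.1 Lemma 3 and its Proof

**Lemma 3 (Moment matching).** *Let $q_s=s+\lfloor s/L\rfloor=D-1$. For every $K$, there are finitely supported probability measures $G_a$ on $\mathbb B_s(a\mathbf 1)\subseteq\mathbb R^K$, for $a=0,\dots,L$, with equal moments up to degree $q_s$.*

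*Proof.* We first prove the following claim, for all $s\ge0$ and $K\ge0$.

*If $p_0+\dots+p_L=0$, and each polynomial $p_a$ has degree at most $q_s$ and is nonnegative on $\mathbb B_s(a\mathbf 1)$, then each $p_a$ vanishes on $\mathbb B_s(a\mathbf 1)$.*

We use induction on $s$. If $s=0$ or $K=0$, the polynomials are constants and the claim is clear.

Otherwise, fix a coordinate $j$ and write $p_a=\sum_ex_j^e\,p_{a,e}(x_{-j})$, so that $\sum_ap_{a,e}=0$. Suppose that for some $e\ge1$, some $p_{a,e}$ does not vanish on $\mathbb B_{s-1}(a\mathbf 1)\subseteq\mathbb R^{K-1}$. Take the largest such $e$. We have $\mathbb R\times\mathbb B_{s-1}(a\mathbf 1)\subseteq\mathbb B_s(a\mathbf 1)$. Letting $x_j\to\pm\infty$ shows that $e$ is even, and that $p_{a,e}\ge0$ on $\mathbb B_{s-1}(a\mathbf 1)$ for every $a$. These polynomials have degree at most $q_s-2\le q_{s-1}$, which contradicts the induction hypothesis.

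Thus $p_a$ does not depend on $x_j$ on $\mathbb R\times\mathbb B_{s-1}(a\mathbf 1)$. Resetting the deviating coordinates one at a time shows that $p_a$ equals a constant $c_a\ge0$ on $\mathbb B_s(a\mathbf 1)$.

To show that $\sum_ac_a=0$, we use a symmetric functional like that of Grigoriev (2001). Since $(L+1)(q_s-s)\le q_s$, there is a vector $y\in\mathbb R^{q_s}$ that contains each $a\in\{0,\dots,L\}$ at least $q_s-s$ times. On polynomials of degree at most $q_s$, define a linear functional $\Lambda$ as follows. The value of a monomial is its expectation when its variables are sampled without replacement from the entries of $y$. By consistency of such sampling, the same rule computes $\Lambda$ for any polynomial in at most $q_s$ variables.

Expand $p_a-c_a$ in powers of $x-a\mathbf 1$. It vanishes on $\mathbb B_s(a\mathbf 1)$, so every monomial involves at least $s+1$ variables. At most $s$ entries of $y$ differ from $a$, so $\Lambda$ annihilates each such monomial. Hence $\sum_ac_a=\Lambda(\sum_ap_a)=0$, and the claim follows.

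Now let the $G_a$ range over finitely supported nonnegative measures on $\mathbb B_s(a\mathbf 1)$. The moments of $(G_a-G_0)_{a=1}^L$ of degrees $0,\dots,q_s$ form a convex cone $\mathcal C$ in a finite-dimensional space. A linear functional on this space has the form $\sum_{a=0}^L\int p_a\,dG_a$ with $\sum_ap_a=0$. By the claim, any such functional that is nonnegative on $\mathcal C$ vanishes on $\mathcal C$. By the supporting hyperplane theorem, $\mathcal C$ is a linear subspace.

In particular, the point of $\mathcal C$ given by $G_a=\delta_{a\mathbf 1}$ has its negative in $\mathcal C$. Adding the two families gives nonzero measures with equal moments, including equal masses. Normalizing them completes the proof. ∎

### C.2 Lemma 4 and its Proof

**Lemma 4 (Hiding a shift in one coordinate).** *There is an absolute constant $C_2\ge1$ with the following property. For $\Omega\ge1$ and $0<t\le1/\Omega$, there are $\epsilon\le C_2t\Omega$ and probability measures $\nu_0,\nu_t$ such that $\mu_y=(1-\epsilon)\delta_y+\epsilon\nu_y$, $y\in\{0,t\}$, satisfy*
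$$\chi^2\big(\mu_y*\gamma\,\|\,\mathcal N(y,1)\big)\lesssim t^2,\qquad\mathrm{TV}(\mu_0*\gamma,\mu_t*\gamma)\lesssim e^{-\Omega^2/8}.$$

*Proof.* Fix an even real Schwartz function $g_0$ whose Fourier transform $\widehat g_0$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $g(x)=\Omega g_0(\Omega x)e^{-x^2}$ and $\eta(x)=g(x-t)-g(x)$. The positive and negative parts $\eta_\pm$ have the same mass $\lambda\le t\|g'\|_1\lesssim t\Omega$. Set
$$\mu_0=\frac{\delta_0+\eta_+}{1+\lambda},\qquad\mu_t=\frac{\delta_t+\eta_-}{1+\lambda},\qquad\epsilon=\frac\lambda{1+\lambda}.$$

Let $U$ be standard normal. Then $\widehat g(\omega)=\mathbb E\,\widehat g_0((\omega+\sqrt2U)/\Omega)$, so $0\le1-\widehat g(\omega)\le\mathbb P(|\omega+\sqrt2U|>\Omega)$. Fourier inversion gives
$$\|\gamma-g*\gamma\|_\infty\le\mathbb P(\sqrt3|U|>\Omega)\le2e^{-\Omega^2/6}.$$
Also, $\|g\|_1\lesssim1$ and $\int_{|x|>\Omega/2}|g|\lesssim e^{-\Omega^2/4}$. So $\gamma+|g|*\gamma$ has mass $O(e^{-\Omega^2/8})$ outside $[-\Omega,\Omega]$. Together, these give $\|\gamma-g*\gamma\|_1\lesssim e^{-\Omega^2/8}$. The total variation bound follows from $(1+\lambda)(\mu_t-\mu_0)=(\delta_t-\delta_0)*(\delta_0-g)$.

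Next, $\chi^2(\mathcal N(x,1)\|\mathcal N(y,1))=e^{(x-y)^2}-1\le(x-y)^2e^{(x-y)^2}$, and $\eta(x)=-\int_0^tg'(x-u)\,du$. By Minkowski's inequality, the square root of the required $\chi^2$ divergence is at most
$$\int|x-y|e^{(x-y)^2/2}|\eta(x)|\,dx\le t\int(|x|+t)e^{x^2+t^2}|g'(x)|\,dx\lesssim t(1+t\Omega)\lesssim t.$$
Here we used $e^{x^2}|g'(x)|\le\Omega^2|g_0'(\Omega x)|+2\Omega|x||g_0(\Omega x)|$. ∎

### C.3 Proof of Theorem 2

We bound each term of $R_L$ separately. Each construction uses the first $K$ coordinates and sets the others to zero.

**The term $M^{-1/D}$.** Take $K=2r+1$, and dilate the measures of Lemma 3 by $t\le1$. The global parameters are $\beta^a=at\mathbf 1$. To compute divergences, translate the common mean of the $G_a$ to zero. Their supports then lie in a ball of radius $Bt$, for a constant $B$.

The density of $G_a*\gamma$ relative to $\gamma$ is $\int e^{\langle\theta,z\rangle-\|\theta\|_2^2/2}\,dG_a$. By Jensen's inequality it is at least $e^{-B^2/2}$. As in Wu and Yang (2020),
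$$\chi^2(G_a*\gamma\|G_0*\gamma)\lesssim\iint e^{\langle\theta,\theta'\rangle}\,d(G_a-G_0)^{\otimes2}\le4\sum_{j\ge D}\frac{(Bt)^{2j}}{j!}\lesssim t^{2D}.$$
Take $t=cM^{-1/(2D)}$ with $c$ small. The law of the full data under each $\beta^a$ is then within total variation distance $\frac12(\frac1{L+1}-\alpha)$ of its law under $\beta^0$.

Since $\|\beta^a-\beta^{a'}\|_{-2r}\ge t$, (1) shows that no vector is at $\|\cdot\|_{-r}$ distance less than $t/2$ from two of the $\beta^a$. A list of size $L$ therefore misses at least one of them. So for some $a$, the success probability is less than $1-\alpha$.

**A reduction for the other two terms.** Let $\beta$ range over $\{0,t\}^K$ with $K\ge8r$. Suppose $\|b-\beta\|_{-r}^2<Kt^2/32$. Then $\beta$ is within Hamming distance $r+K/8\le K/4$ of the vertex nearest to $b$. By Hoeffding's inequality, this holds for at most a fraction $e^{-K/8}$ of the vertices.

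Let $P_\beta$ be the law of the data. Suppose there are laws $Q_\beta$, all bounded above by one measure of total mass at most $e$, such that
$$\mathrm{KL}(P_\beta\|Q_\beta)\le K/100.\tag{5}$$
Let $E_\beta$ be the event that some element of the list has loss below $Kt^2/32$. In (F3) we have $\bar q\le eLe^{-K/8}$. So $\bar p\le1/4$ once $K$ exceeds a constant $K_0\ge8r+2$. In that case the minimax quantile is at least $Kt^2/32$.

**The term $d/M$.** If $d\ge K_0$, take $K=d$, $\theta_m=\beta$, $Q_\beta=P_0$ and $t^2=1/(100M)$. The divergence is at most $K/200$, so (5) holds. If $d<K_0$, then $d/M\lesssim M^{-1/D}$.

**The term $\psi$.** Take $K=\lfloor k\rfloor$. If $K<K_0$, then $\psi\lesssim M^{-1/(s+1)}\le M^{-1/D}$. Otherwise, define $t$ by $Kt^2=c_0\psi$ for a small constant $c_0$, and let $\Omega=1/(C_2Kt)$. Since $K\psi\le1/\log M$, we have $\Omega^2\ge\log M/(c_0C_2^2)$. Lemma 4 applies, with $\epsilon\le1/K$.

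The product of the $\mu_{\beta_j}$ can put mass outside $\mathbb B_s(\beta)$. We therefore truncate its expansion around $\delta_\beta$:
$$G_\beta=\sum_{I\subseteq[K],\,|I|\le s}\ \bigotimes_{j\in I}(\mu_{\beta_j}-\delta_{\beta_j})\otimes\bigotimes_{j\notin I}\delta_{\beta_j}.$$
This signed measure has mass one, is supported on $\mathbb B_s(\beta)$, and has marginals $\mu_{\beta_j}$. Substitute $\mu_y-\delta_y=\epsilon(\nu_y-\delta_y)$. The product with factors $\nu_{\beta_j}$ on $T$ and $\delta_{\beta_j}$ elsewhere then has coefficient
$$\epsilon^{|T|}\sum_{i=0}^{s-|T|}\binom{K-|T|}i(-\epsilon)^i.$$
The terms alternate and decrease in size, because $K\epsilon\le1$. So the coefficient is nonnegative, and $G_\beta$ is a probability measure.

Let $q_j$ be the density of $\mu_{\beta_j}*\gamma$. Put $P_\beta=(G_\beta*\gamma)^{\otimes M}$ and $Q_\beta=(\bigotimes_jq_j)^{\otimes M}$. Under $\bigotimes_jq_j$, the variables $h_j=\gamma(\cdot-\beta_j)/q_j-1$ are independent with mean zero. Since $q_j\ge\frac12\gamma(\cdot-\beta_j)$, Lemma 4 gives $\mathbb Eh_j^2\lesssim t^2$. The likelihood ratio for one task is
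$$\sum_{|I|\le s}\prod_{j\in I}(-h_j)\prod_{j\notin I}(1+h_j)=\sum_{T\subseteq[K]}a_{|T|}\prod_{j\in T}h_j,\qquad a_l=\sum_{i=0}^s(-1)^i\binom li.$$
Here $a_0=1$, $a_1=\dots=a_s=0$ and $|a_l|\le2^l$. By orthogonality,
$$\mathrm{KL}(P_\beta\|Q_\beta)\le M\sum_{l>s}\frac{(CKt^2)^l}{l!}\lesssim M(c_0\psi)^{s+1}=c_0^{s+1}k.$$
So (5) holds for small $c_0$.

Finally, $Q_\beta$ is a product over coordinates, and each factor is $(\mu_0*\gamma)^{\otimes M}$ or $(\mu_t*\gamma)^{\otimes M}$. The product of the pointwise maxima of these two densities bounds every $Q_\beta$. Its mass is at most $(1+CMe^{-\Omega^2/8})^K$. This is at most $e$ for small $c_0$, because $K\le M$. The reduction gives a lower bound of order $Kt^2\asymp\psi$. ∎

## D Proof of Corollary 1

**Upper bound.** Run Algorithm 1 on the $M$ small tasks with $L=s+1$ and level $\alpha/2$. Let $\mathcal U=\bigcup_a\mathbb B_{r_0+s}(\widehat\beta_a)$. This is a union of at most $(s+1)d^{r_0+s}$ affine subspaces of dimension at most $r_0+s$, and it is independent of the target's data. By Theorem 1, with probability at least $1-\alpha/2$ it contains a point $b$ with $\|b-\beta^{(0)}\|_2^2\lesssim\frac{\sigma^2}n(d/M+\psi)$. Take $b$ to be a point of $\mathcal U$ nearest to $\beta^{(0)}$.

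Let $\xi$ be the error of the target's least squares estimate, and let $\widehat\beta^{(0)}$ be a Euclidean projection of that estimate onto $\mathcal U$. Then
$$\|\widehat\beta^{(0)}-\beta^{(0)}\|_2^2\le\|b-\beta^{(0)}\|_2^2+2\langle\xi,\widehat\beta^{(0)}-b\rangle.$$
The vector $\widehat\beta^{(0)}-b$ lies in one of at most $(s+1)d^{r_0+s}$ linear subspaces of dimension at most $r_0+s+1$, and these do not depend on $\xi$. By a union bound, with probability at least $1-\alpha/2$ the inner product is at most $C\sigma\sqrt{\log d/n_0}\,\|\widehat\beta^{(0)}-b\|_2$. Rearranging gives the upper bound.

**Lower bound.** The term $\sigma^2\log d/n_0$ is the standard lower bound for a one-sparse vector. It arises when $\beta^\star$ and all the small tasks have parameter zero.

For the other two terms, use the last two constructions of Appendix C.3 with $L=1$, $r=0$ and target parameter $\beta$. In the units of (2), append the factor $\mathcal N(\beta,\frac n{n_0}I)$ to $P_\beta$ and the factor $\mathcal N(0,\frac n{n_0}I)$ to $Q_\beta$. This adds at most $\frac{n_0}{2n}Kt^2$ to the divergence.

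By assumption, $n_0/n\le k/\psi\le M$. So the added term is at most $K/200$ in the construction for $d/M$, and at most $c_0K$ in the construction for $\psi$. Thus (5) still holds. If $K<K_0$ in either construction, the same assumption shows that the corresponding term is $O(\sigma^2/n_0)$. ∎
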